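# Cyclic Proofs, Proof Schemata and Bounded Rank: An Equivalence over Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof schemata based on point transition systems replace induction by recursion on parameters, which may not be strongly quantified. Leitsch, Lolić and Mahler translated a restricted class of cyclic proofs into such schemata and asked for a more general correspondence. We give an exact one over a fixed finite list of arithmetic axioms, relativized to a new predicate. Suppose that the number predicate $N$ is the only inductive predicate and occurs in the end-sequent only as a hypothesis on the parameters. Then a cyclic proof exists if and only if there is a proof schema whose termination is provable in Peano arithmetic. If any termination proof is allowed, schemata over these axioms are sound and complete for the Henkin models of true arithmetic. They prove exactly the sequents whose instances have first-order proofs of bounded *rank*, that is, with bounds on the number of variables, the quantifier depth and the term depth over numerals.

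It follows that cyclic proofs with arbitrary cuts, strong quantifiers and inductive definitions translate into schemata. Here the arithmetic axioms and axioms for the inductive predicates and their stages are added, and these predicates may occur in the end-sequent only positively or as antecedent atoms. The resulting schemata contain quantified cuts. Finally, we give a Ramsey sequent that has neither a schema nor a cyclic proof although its Skolemization has both, and we show that bounded rank does not yield a schema over Presburger arithmetic.

## 1 Introduction

An inductive proof of a statement $S(n)$ supplies one argument for all of its instances. To analyze such a proof, one turns it into a family of first-order proofs, to which Herbrand's theorem applies, and tries to keep this uniformity. Two questions arise. Which families of first-order proofs come from an inductive argument? And which formalism describes exactly these families?

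Proof schemata are a candidate for that formalism. A schema defines a sequence of $\mathbf{LK}$-proofs by recursion on numerical parameters. Primitive recursive schemata underlie the schematic CERES method [19], and Cerna and Lolić [8] reach the strength of Peano arithmetic by enlarging that formalism. Leitsch, Lolić and Mahler [18] let a point transition system [7] control the recursion, and they extract Herbrand systems from skolemized schemata with quantifier-free cuts. Parameters are replaced by numerals during evaluation, so they cannot be eigenvariables. These schemata therefore have no direct means of proving a lemma that quantifies over the natural numbers.

Cyclic proofs [6] have no such restriction. The cyclic system $\mathsf{CLKID}^\omega$ is in general stronger than the system $\mathsf{LKID}$ with explicit induction [3], although the two approaches agree in arithmetic [4, 24]. A recent direct translation is given in [10], and Herbrand extraction from cyclic proofs is treated in [1]. In [18], cyclic proofs are translated into schemata if the inductive definitions are recursive and no variable governing an induction is strongly quantified. The authors propose to study more general cyclic proofs, possibly over an extended theory, to align Henkin semantics with the standard semantics of schemata, and to treat richer forms of induction.

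We address these three problems over one fixed extension, called $\mathit{adef}$. It says that a new predicate $Z$ carries a discretely ordered semiring with exponentiation. It contains no induction axiom and says nothing about the elements outside $Z$. Consider a sequent $S(\vec n)$ without inductive predicates whose antecedent includes $\mathit{adef}$. We prove that the following are equivalent:

- $S$ has a cyclic proof from the hypotheses $N\vec n$, with $N$ as the only inductive predicate;
- $S$ has a proof schema whose point transition system terminates provably in $\mathsf{PA}$;
- for some $r$, $\mathsf{PA}$ proves that every instance of $S$ has a first-order proof of rank at most $r$.

The same holds relative to every true extension of $\mathsf{PA}$. For true arithmetic it gives a completeness theorem for proof schemata with respect to Henkin models. It also shows that no true induction principle on $N$, transfinite induction included, leads beyond schemata on these sequents.

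The main obstacle is a cut formula that alternates quantifiers over $N$ with quantifiers over the whole domain, as in "some set has unboundedly many elements in $N$". Ordinary cut-elimination removes both kinds of quantifier. It can produce terms of unbounded depth or unboundedly many eigenvariables, and a schema accommodates neither. We eliminate only $N$. To do so, we build a countermodel whose Hintikka types [13] are coded in an end extension of its numbers, and we choose this extension to be definable in those numbers.

The closest earlier result is the equivalence of induction and uniform reflection, due to Kreisel and Lévy [16]. Its proof needs codes for finite sequences of arbitrary elements, which exist, for example, if the whole domain satisfies the ordered semiring axioms [14]. In that situation the rank of the instance proofs plays no role. Without such codes it does, and our theorem identifies the part of reflection that survives. The elimination of $N$ is analogous to the elimination of the standardness predicate in nonstandard theories [21, 5], which relies on sets or functionals of higher type. Other classical tools are credited where they are used.

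Section 2 recalls proof schemata and defines rank. Section 3 shows that cyclic proofs and schemata are sound for Henkin models. Section 4 proves the equivalence in five steps. It then derives a translation for arbitrary inductive definitions, under a polarity condition on the end-sequent and with added stage axioms. Section 5 gives two examples that mark the limits of these results.

## 2 Proof Schemata

Throughout, $L$ is a finite first-order language with equality that contains $0,s,p,+,\cdot,\exp,<$ and a unary predicate $Z$. We read $>,\le,\ge$ as abbreviations and write $\bar k$ for the numeral $s^k(0)$. *Numeric terms* are built from parameters, $0$, $s$ and $p$. We write $\mathsf{TA}$ for the set of sentences true in $(\mathbb N,0,s,+,\cdot,<)$. The letter $T$ always denotes a theory with $\mathsf{PA}\subseteq T\subseteq\mathsf{TA}$.

### 2.1 Schemata and Point Transition Systems

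**Definition 2.1 (proof schema [18]).** A *proof schema* has finitely many proof symbols $\rho$, among them a main symbol $\rho_0$. Each $\rho$ has a tuple of parameters, a sequent $\mathit{Seq}(\rho)$ containing exactly these parameters, and a definition $\{C_1:\xi_1,\dots,C_k:\xi_k\}$.

The conditions $C_i$ are Boolean combinations of comparisons between terms of the forms $s^j(x)$ and $\bar j$, and they partition the parameter values. Each $\xi_i$ is an $\mathbf{LK}$-derivation of $\mathit{Seq}(\rho)$, with cuts allowed. It uses only the parameters of $\rho$, and none of them as an eigenvariable. Its leaves are of three kinds:

- atomic sequents that are valid in logic with equality;
- *$C_i$-axioms*, that is, sequents of comparisons between numeric terms that hold in $\mathbb N$ whenever $C_i$ does;
- *calls* $\rho'(\vec t\,)$ with numeric terms $\vec t$, which stand for $\mathit{Seq}(\rho')(\vec t\,)$.

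The conditions and calls form the *point transition system* of the schema. It must be *canonic*: some well-founded order on tuples of numbers is decreased by every call from $\rho$ to a symbol from which $\rho$ can be reached. We speak of a schema *of* $\mathit{Seq}(\rho_0)$.

A *point* is a proof symbol together with values for its parameters. A *call sequence* is a finite sequence of points, each of which is called by the preceding one under the condition that holds there.

**Definition 2.2 ($T$-schema).** A proof schema is a *$T$-schema* if $T$ proves that, for every point, the call sequences starting there have bounded length.

By König's lemma, every proof schema is a $\mathsf{TA}$-schema.

### 2.2 The Arithmetic Axioms

**Definition 2.3 ($\mathit{adef}$).** The finite list of sentences $\mathit{adef}$ states the following.

1. $Z$ contains $0$ and is closed under $s,p,+,\cdot,\exp$.
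2. $(Z,0,\bar 1,+,\cdot,<)$ is the nonnegative part of a discretely ordered commutative ring, that is, a model of $\mathsf{PA}^-$ [15].
3. $p0=0$ and $\exp 0=\bar1$, and every $x\in Z$ satisfies $sx=x+\bar1$, $psx=x$ and $\exp(sx)=\exp x+\exp x$.

A *sequent over $\mathit{adef}$* is an $L$-sequent $S(\vec n)$ of the form $\mathit{adef},\Gamma\vdash\Delta$ with a nonempty tuple of parameters $\vec n$. Any other free variables are read as constants.

The formulas in $\Gamma$ and $\Delta$ are arbitrary. If $Z,+,\cdot,\exp$ are new, then $\mathit{adef}$ excludes no intended structure. Indeed, whenever the numerals are distinct and $p,<$ have their usual meaning on them, we can take $Z$ to be the set of numerals.

### 2.3 The Rank of a Proof

For proofs of instances we use $\mathbf{LK}$ with cut and with separate lists of free and bound variables. The axioms are $A\vdash A$ for any formula $A$, together with
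$$\vdash t=t,\qquad \vec t=\vec u\vdash f\vec t=f\vec u,\qquad \vec t=\vec u,\,P\vec t\vdash P\vec u,$$
where $P$ may be equality. Eigenvariables may be reused.

**Definition 2.4 (rank).** Variables, constants and numerals have *depth* $0$. The depth of any other term is one more than the largest depth of its arguments. A term, formula or proof has *rank at most $r$* if it uses only the first $r$ free and the first $r$ bound variables, its terms have depth at most $r$, and its quantifiers are nested at most $r$ deep.

We write $\mathrm{Pr}_S(r,\vec n)$ for the natural $\Sigma_1$-formula saying that the instance of $S$ at the numerals for $\vec n$ has a proof of rank at most $r$.

Rank does not restrict the length of proofs or sequents, the propositional structure of formulas, or the size of numerals.

**Example 2.5.** Suppose that the instances of a skolemized prenex sequent have equational Herbrand sequents whose terms have bounded depth. Then they have proofs of bounded rank. By congruence closure, each Herbrand sequent has a proof that uses only its own subterms. The remaining inferences are weak quantifier rules and structural rules.

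## 3 Cyclic Proofs and Henkin Models

We use $\mathsf{CLKID}^\omega$ and $\mathsf{LKID}$ as defined in [6]; see also [18, Section 4]. An inductive definition set $\Phi$ is a finite set of productions, each deriving an inductive atom from ordinary and inductive atoms. We assume that the ordinary symbols of $\Phi$ lie in $L$ and that the symbols of $\mathit{adef}$ are ordinary. We also assume that $\Phi$ defines a predicate $N\notin L$ by the productions $N0$ and $Nx\Rightarrow Nsx$.

A *cyclic proof* is a finite derivation with back edges in which every infinite path has a tail carrying an infinitely progressing trace. Every sequent provable in $\mathsf{LKID}$ has a cyclic proof [6]. A proof *from $T$* may add finitely many sentences of $T$, relativized to $N$, to the antecedent.

Ordinary symbols outside $L$ that occur only inside a proof or a schema are interpreted trivially: predicates as empty and functions as constantly $0$. "Definable" means definable with parameters.

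**Definition 3.1 (Henkin model).** A *Henkin model* is a pair $(M,\mathfrak N)$, where $M\models\mathit{adef}$ and $\mathfrak N\subseteq M$ interprets $N$. We require that $\mathfrak N$ is the least set definable in $(M,\mathfrak N)$ that contains $0$ and is closed under $s$.

By easy inductions, $\mathfrak N$ is an initial segment of $Z$, is closed under the operations, and satisfies $\mathsf{PA}$. These inductions can be carried out in $\mathsf{LKID}$. So, in the presence of $\mathit{adef}$, a proof from $\mathsf{PA}$ needs no added sentences.

We call $(M,\mathfrak N)$ a *Henkin $T$-model* if $\mathfrak N\models T$. We call it *conservative* if every subset of $\mathfrak N$ definable in $(M,\mathfrak N)$ is already definable in the arithmetical structure $\mathfrak N$. A sequent $S(\vec n)$ is *valid* in $(M,\mathfrak N)$ if $S(\vec\nu)$ is true for all $\vec\nu\in\mathfrak N$.

**Definition 3.2 (stage axioms).** Let $\hat N(j,x)$ abbreviate $Zx\wedge x<j$. For every other inductive predicate $P$, add to $L$ an ordinary predicate $\hat P$ with one more argument. The list $\mathit{sdef}$ consists of the universal closures of
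$$\neg\hat P(0,\vec x),\qquad Zj\to\bigl(\hat P(sj,\vec x)\leftrightarrow\hat P(j,\vec x)\vee B_P(j,\vec x)\bigr).$$
Here $B_P(j,\vec x)$ says that $P\vec x$ is the conclusion of an instance of a production whose ordinary premises hold and whose inductive premises $P'\vec t$ satisfy $\hat P'(j,\vec t\,)$.

In a Henkin model of $\mathit{sdef}$, the *stage interpretation* of $P$ is $P^*=\{\vec a:\hat P(j,\vec a)\text{ for some }j\in\mathfrak N\}$.

The corresponding axioms for $\hat N$ follow from $\mathit{adef}$, and $N^*=\mathfrak N$. If $N$ is the only inductive predicate, then $\mathit{sdef}$ is empty. The next proof adapts the arguments of [24] and [4].

**Proposition 3.3.** *A sequent with a cyclic proof is true, under the stage interpretation, in every Henkin model of $\mathit{sdef}$.*

*Proof.* The *stage* of a true atom $P\vec a$ is the least $j\in\mathfrak N$ with $\hat P(j,\vec a)$. The relations $\hat P(j,\cdot)$ increase with $j$, so the productions hold. Conversely, every true inductive atom is the conclusion of a production instance with true premises, where the inductive premises have smaller stages.

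Hence the rules are locally sound in the usual sense. If an assignment falsifies the conclusion of an inference, then some assignment falsifies a premise, and stages do not increase along trace pairs and decrease along progressing ones.

Attach to each edge of the proof its graph of trace pairs. Composition along paths generates a finite set of graphs. By [17, Theorem 4], the trace condition implies that every idempotent graph in this set that leads from a node to itself joins some atom to itself by a progressing pair.

Suppose that the end-sequent is false. Let $X$ be the set of pairs $(v,\vec j)$ such that some assignment falsifies the sequent at node $v$ and gives the inductive atoms of its antecedent the stages $\vec j$. The subsets of $\mathfrak N$ definable in $(M,\mathfrak N)$ form a model of $\mathsf{ACA}_0$ containing $X$, and we argue in that model.

By taking least successors, local soundness yields an infinite sequence in $X$ that follows the edges and respects their trace pairs. Colour $i<i'$ by the composite graph between positions $i$ and $i'$. Ramsey's theorem for pairs is provable in $\mathsf{ACA}_0$ [25, Section III.7], so there is an infinite homogeneous set. Its colour is idempotent. Hence the stages of one atom form an infinite descending sequence, which is impossible. ∎

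**Proposition 3.4.** *A sequent with a $T$-schema is valid in every Henkin $T$-model.*

*Proof.* Call a point $(\rho,\vec a)$ with $\vec a\in\mathfrak N$ *false* if some assignment to the free variables falsifies $\mathit{Seq}(\rho)(\vec a)$.

The partition property and the correctness of the $C_i$-axioms are true statements of Presburger arithmetic, so they hold in $\mathfrak N$. No parameter is an eigenvariable, so the inferences remain sound when the parameters are fixed. Thus every false point calls a false point.

Falsity of points is definable in $(M,\mathfrak N)$. If $(\rho_0,\vec\nu)$ were false, induction would give, for every $h\in\mathfrak N$, a coded call sequence of length $h$ from it to a false point. This contradicts $\mathfrak N\models T$. ∎

## 4 From Cyclic Proofs to Proof Schemata and Back

An *equation system* is a finite conjunction of equations $u\cdot v+t=w$, where each of $u,v,t,w$ is a variable, $0$ or $\bar1$. For a formula $J(x)$, we write $J(\vec y)$ for the list of all $J(y_i)$.

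**Theorem 4.1.** *Let $\mathsf{PA}\subseteq T\subseteq\mathsf{TA}$, let $S(\vec n)$ be a sequent $\mathit{adef},\Gamma\vdash\Delta$ over $\mathit{adef}$, and let $N$ be the only inductive predicate. The following are equivalent.*

**(a)** *$N\vec n,\mathit{adef},\Gamma\vdash\Delta$ has a cyclic proof from $T$.*

**(b)** *The same sequent has an $\mathsf{LKID}$-proof from $T$.*

**(c)** *$S$ is valid in all Henkin $T$-models.*

**(d)** *$S$ is valid in all conservative Henkin $T$-models.*

**(e)** *$T\vdash\forall\vec n\,\mathrm{Pr}_S(\bar r,\vec n)$ for some $r\in\mathbb N$.*

**(f)** *There are an $L$-formula $J(x)$ and an equation system $E(\vec n,\vec y)$ such that $T\vdash\forall\vec n\,\exists\vec y\,E$ and the following sequents are logically valid:*
$$\mathit{adef}\vdash J(0),\qquad\mathit{adef},J(x)\vdash Zx\wedge J(sx),\qquad J(\vec n),J(\vec y),E,\mathit{adef},\Gamma\vdash\Delta.$$

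**(g)** *$S$ has a $T$-schema.*

Condition (f) is a normal form. All the inductions of a cyclic proof reduce to one induction on a formula without $N$ and without side parameters, together with a purely arithmetical termination statement.

The implication (b)⇒(a) is from [6]. Propositions 3.3 and 3.4 give (a)⇒(c) and (g)⇒(c), and (c)⇒(d) is trivial. For (f)⇒(b), prove $Nx\vdash J(x)$ by induction and relativize to $N$ a proof of $\forall\vec n\,\exists\vec y\,E$ from $T$. The rest of the proof has five steps. Steps 1–3 give (d)⇒(e), Step 4 gives (e)⇒(f), and Step 5 gives (f)⇒(g).

### 4.1 Step 1: A Definable End Extension

Assume that (e) fails. The formula $\mathrm{Pr}_S$ is provably monotone in $r$. By compactness there are a countable $\mathfrak N\models T$, a tuple $\vec\nu\in\mathfrak N$ and a nonstandard $R\in\mathfrak N$ such that $\mathfrak N\models\neg\mathrm{Pr}_S(R,\vec\nu)$.

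We use two classical facts. First, $\mathsf{PA}$ proves uniform reflection for its finitely axiomatizable subtheory $I\Sigma_1$ [16, 11]. The second is the arithmetized completeness theorem [15, Chapter 13]: a definable theory that is consistent in the sense of $\mathfrak N$ has a model which, together with its satisfaction relation, is definable in $\mathfrak N$.

**Lemma 4.2.** *$\mathfrak N$ has a countable proper end extension $K\models I\Sigma_1+\neg\mathrm{Pr}_S(R,\vec\nu)$ such that every subset of $\mathfrak N$ definable in the pair $(K,\mathfrak N)$ is definable in $\mathfrak N$.*

*Proof.* Inside $\mathfrak N$, extend $I\Sigma_1$ by the numerical instance of $\neg\mathrm{Pr}_S$ at $R,\vec\nu$ and by all sentences $\bar k<c$, where $c$ is a new constant. In a refutation of this theory we could replace $c$ by a large enough numeral. This would give an $I\Sigma_1$-proof of that instance of $\mathrm{Pr}_S$, contrary to reflection.

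So the theory has a model $K$ definable in $\mathfrak N$. The map sending $k$ to the value of $\bar k$ in $K$ is definable in $\mathfrak N$, and it embeds $\mathfrak N$ as an initial segment below $c$. Through this map, every formula about $(K,\mathfrak N)$ translates into a formula about $\mathfrak N$. ∎

### 4.2 Step 2: A Term Model

We now use the $L$-terms, formulas and proofs of $K$, which may have nonstandard length. A set or list is *$K$-finite* if it is coded in $K$. A term or formula is *small* if its rank is standard. In particular, every numeral of $K$ is small. A $K$-finite list is small if its members have a common standard bound on their ranks.

**Lemma 4.3.** *There are a set $G$ of small formulas and an $L$-structure $M$, whose elements are classes $[t]$ of small terms, with the following properties.*

1. *For small $\psi$, exactly one of $\psi$ and $\neg\psi$ is in $G$. For a small list $(\psi_i)_{i<l}$, the set $\{i:\psi_i\in G\}$ is $K$-finite. Moreover, $\bigwedge_i\psi_i\in G$ if and only if every $\psi_i$ is in $G$.*
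2. *A small formula $\exists x\,\psi(x)$ is in $G$ if and only if $\psi(t)\in G$ for some small term $t$.*
3. *For a standard formula $\theta$ and small terms $\vec t$, we have $M\models\theta([\vec t\,])$ if and only if $\theta(\vec t\,)\in G$.*
4. *$M\models\mathit{adef}$, the map $b\mapsto[\bar b]$ embeds $K$ into $Z$, and $S(\vec\nu)$ is false in $M$ under this embedding.*

*Proof.* Write $\chi\Vdash\psi$ if $K$ has a proof of $\chi\vdash\psi$ of rank at most $R$. Call $\chi$ *consistent* if $K$ has no such proof of $\chi\vdash$. Provably in $I\Sigma_1$, a propositionally valid sequent has a proof consisting of its own subformulas. Thus $K$-finite propositional reasoning does not increase rank.

Let $\chi_0$ be the conjunction of the antecedent formulas and the negated succedent formulas of the instance of $S$ at $\vec\nu$. It is small and consistent. We form small consistent formulas $\chi_0,\chi_1,\dots$ by adding one conjunct at a time, so as to carry out each of the following countably many tasks.

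*Deciding a small list $(\psi_i)_{i<l}$.* For $K$-finite $e\subseteq[0,l)$ put
$$\delta_e=\bigwedge_{i\in e}\psi_i\wedge\bigwedge_{i<l,\ i\notin e}\neg\psi_i.$$
Let $\chi$ be the current formula. If every $\chi\wedge\delta_e$ were inconsistent, then $K$ could collect the refutations by $\Sigma_1$-collection and combine them with the tautology $\bigvee_e\delta_e$. This would refute $\chi$. So some $\delta_e$ can be added.

*Witnessing a small quantified formula.* For $\exists x\,\psi(x)$, add $\exists x\,\psi(x)\to\psi(a)$. For $\forall x\,\psi(x)$, add $\psi(a)\to\forall x\,\psi(x)$. Here $a$ is a free variable with a standard index that occurs in neither $\chi$ nor $\psi$. It exists because both formulas are small. A refutation of the extended formula would yield a refutation of $\chi$ by one strong quantifier inference and propositional steps, still within rank $R$.

Let $G$ be the set of small $\psi$ such that $\chi_i\Vdash\psi$ for some $i$. The two kinds of task give (1) and (2), and also the dual of (2) for $\forall$. By the equality axioms, $t=u\in G$ defines a congruence on small terms. Let $M$ be the quotient, with relations read off from $G$. Induction on $\theta$ gives (3). Since $\chi_0\in G$, the structure $M$ satisfies $\mathit{adef}$ and falsifies the instance of $S$.

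It remains to check the embedding. Fix $l\in K$. The set of $b\le l$ with $Z\bar b\in G$ is $K$-finite by (1). It contains $0$ and is closed under successor below $l$, so it contains $l$. The same induction on $b$ shows that $\bar a+\bar b=\overline{a+b}$ lies in $G$, and then that $\bar a\cdot\bar b=\overline{ab}$ does. If $a<b$, then $b=a+d+1$ for some $d$, so $[\bar a]<[\bar b]$ by $\mathit{adef}$. ∎

We identify $K$ with its image, so that $\mathfrak N\subseteq K\subseteq M$.

### 4.3 Step 3: Elimination of the Number Predicate

The construction of $M$ did not refer to $\mathfrak N$. We show that formulas involving $\mathfrak N$ nevertheless define no new subsets of it.

Fix $B\in K\setminus\mathfrak N$. The *label* of $a\in M$ is $a$ itself if $a\in K$ and $a<B$, and it is $B$ otherwise. An atom is *unnested* if it has the form $x=y$, $P\vec x$ or $f\vec x=y$, where $f$ may be a constant. For a tuple $\vec a$ in $M$, let $\mathrm{tp}_0(\vec a)$ consist of the tuple of its labels and the set of unnested $L$-atoms that it satisfies. Define
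$$\mathrm{tp}_{k+1}(\vec a)=\bigl\langle\mathrm{tp}_0(\vec a),\ \{\mathrm{tp}_k(\vec a,b):b\in M\}\bigr\rangle.$$
In an arbitrary structure the second component need not be $K$-finite. In $M$ it is.

**Lemma 4.4.** *For all standard $j,k$ and all $\vec a\in M^j$, the type $\mathrm{tp}_k(\vec a)$ is coded in $K$.*

*Proof.* Inside $K$, let $\mathcal T^j_0$ be the finite set of candidates for $\mathrm{tp}_0$ of a $j$-tuple, and let $\mathcal T^j_{k+1}=\mathcal T^j_0\times\mathcal P(\mathcal T^{j+1}_k)$. We assign to each candidate $\tau$ a formula $H_\tau(\vec x)$ of $K$.

For $\tau\in\mathcal T^j_0$, take the conjunction of the atoms in $\tau$, the negations of the other unnested atoms, and one formula for each entry. This formula is $x_i=\bar b$ if the $i$-th label is $b<B$, and it is $\bigwedge_{b<B}x_i\ne\bar b$ if that label is $B$. For $\tau=\langle\tau_0,X\rangle\in\mathcal T^j_{k+1}$, put
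$$H_\tau(\vec x)=H_{\tau_0}(\vec x)\wedge\bigwedge_{\sigma\in X}\exists y\,H_\sigma(\vec x,y)\wedge\bigwedge_{\sigma\in\mathcal T^{j+1}_k\setminus X}\neg\exists y\,H_\sigma(\vec x,y).$$
For standard $j,k$ and small terms $\vec t$, the formulas $H_\tau(\vec t\,)$ form a small list.

We show by induction on $k$ that $\mathrm{tp}_k([\vec t\,])$ belongs to $\mathcal T^j_k$ and is the only $\tau\in\mathcal T^j_k$ with $H_\tau(\vec t\,)\in G$. For $k=0$ this follows from Lemma 4.3(1) and (3). For the step, consider
$$X=\{\sigma\in\mathcal T^{j+1}_k:\exists y\,H_\sigma(\vec t,y)\in G\}.$$
It is $K$-finite by Lemma 4.3(1). By Lemma 4.3(2) and the induction hypothesis, it equals $\{\mathrm{tp}_k([\vec t\,],b):b\in M\}$. So $\mathrm{tp}_{k+1}([\vec t\,])\in\mathcal T^j_{k+1}$, and the claim about $H_\tau$ follows from Lemma 4.3(1). ∎

**Lemma 4.5.** *$(M,\mathfrak N)$ is a conservative Henkin $T$-model.*

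*Proof.* Let $\theta(\vec x)$ be a standard formula of $L\cup\{N\}$. We may assume that its atoms are unnested. Let $k$ bound its quantifier depth. There is a formula $\theta^\circ$ about the pair $(K,\mathfrak N)$ such that
$$(M,\mathfrak N)\models\theta(\vec a)\iff(K,\mathfrak N)\models\theta^\circ(\mathrm{tp}_k(\vec a)).$$
It is defined by recursion on $\theta$. Atoms of $L$ are read off from $\mathrm{tp}_0$. The atom $Nx_i$ becomes "the $i$-th label lies in $\mathfrak N$", which is correct because $B>\mathfrak N$. Connectives are kept. A quantifier over $M$ becomes a quantifier over the second component of the type.

Now take a formula $\theta(\vec x,y)$ of depth at most $k$ and parameters $\vec a\in M$. Write $\mathrm{tp}_{k+1}(\vec a)=\langle\tau_0,X\rangle$. An element $b\in\mathfrak N$ is the only element of $M$ with label $b$. Hence $\theta(\vec a,b)$ holds if and only if some $\sigma\in X$ has last label $b$ and satisfies $\theta^\circ$.

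Since $X$ is coded in $K$, this condition is definable in $(K,\mathfrak N)$. By Lemma 4.2 it is definable in $\mathfrak N$, which proves conservativity. In particular, the intersection of any definable set with $\mathfrak N$ is subject to induction, since $\mathfrak N\models\mathsf{PA}$. So $(M,\mathfrak N)$ is a Henkin model. ∎

As $S(\vec\nu)$ is false in $M$, condition (d) fails. This proves (d)⇒(e).

### 4.4 Step 4: The Normal Form

Let $M$ now be any model of $\mathit{adef}$. Call $X\subseteq Z$ *inductive* if it is definable in $M$, contains $0$ and is closed under $s$. Let $A$ be the intersection of all inductive sets. The next lemma uses the technique of shortening cuts, due to Solovay; see [11].

**Lemma 4.6.** *$A$ is an initial segment of $Z$ and is closed under $s,+,\cdot,\exp$. Induction holds on $A$ for every property definable in $M$. In particular, $A\models I\Delta_0+\exp$.*

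*Proof.* If $X$ is inductive, then so are its subsets
$$\{x\in Z:\forall u\in Z\,(u\le x\to u\in X)\}\quad\text{and}\quad X^+=\{x\in Z:\forall u\in X\ (u+x\in X)\}.$$
The set $X^+$ is closed under addition. Hence $\{x\in Z:\exp x\in X^+\}$ is inductive, and so is $\{x\in Z:a\cdot x\in X^+\}$ for each $a\in X^+$. Since $A$ is contained in all these sets, the first assertion follows.

Suppose that $\theta(0)$ holds and that $\theta(x)\to\theta(sx)$ holds for $x\in A$. For $b\in A$, the set $\{x\in Z:x\le b\to\theta(x)\}$ is inductive. It therefore contains $b$, and $\theta(b)$ holds. Finally, bounded formulas, including those with $\exp$, are absolute between $A$ and $Z$. ∎

**Lemma 4.7.** *If $r$ is standard, $\vec\nu\in A$ and $A\models\mathrm{Pr}_S(r,\vec\nu)$, then $S(\vec\nu)$ is true in $M$.*

*Proof.* We give a partial truth definition for formulas of rank at most $r$ that are coded in $A$, allowing unbound occurrences of bound variables. An assignment is a $2r$-tuple $\vec a$ of elements of $M$, so no sequences of such elements have to be coded. The syntactic notions are given by formulas with quantifiers bounded by terms in $+,\cdot,\exp$, and proper subformulas have smaller codes.

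Since $L$ is finite, every term or atom of rank at most $r$ arises from one of finitely many standard patterns by inserting numerals. Its value under $\vec a$ is therefore defined by a finite case distinction, in which the numeral $\bar k$ receives the value $k$. The value of $f\vec t$ is $f$ applied to the values of $\vec t$. This also holds when $f\vec t$ is a numeral.

For $j=0,\dots,r$ we define an $L$-formula $\mathrm{Sat}_j(c,\vec a)$ for formulas $c$ of quantifier depth at most $j$. An *evaluation* of $c$ under $\vec a$ is a number $e<\exp(c+1)$ that codes a set of subformulas of $c$ and satisfies these clauses:

- an atom is in $e$ exactly when it is true under $\vec a$;
- membership in $e$ respects the connectives;
- $\exists x\,d$ is in $e$ exactly when $\mathrm{Sat}_{j-1}(d,\vec a[x:=b])$ holds for some $b\in M$, and dually for $\forall$.

The last clause is absent for $j=0$. The formula $\mathrm{Sat}_j(c,\vec a)$ says that some evaluation contains $c$.

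Induction on the codes of subformulas, which Lemma 4.6 provides, shows that each $c\in A$ has exactly one evaluation under $\vec a$. It follows that $\mathrm{Sat}_j$ extends $\mathrm{Sat}_{j-1}$ and that $\mathrm{Sat}_r$ obeys Tarski's clauses.

Next use induction on formulas, with the assignment universally quantified. It shows that satisfaction depends only on the variables occurring unbound. It also shows that $\psi(t)$, if it has rank at most $r$, is satisfied exactly when $\psi(x)$ is satisfied with $x$ assigned the value of $t$. So the axioms are true and the rules preserve truth under all assignments. By induction along the proof coded in $A$, its end-sequent is true. Unfolding Tarski's clauses along the standard formulas of $S$ gives the claim. ∎

Assume (e). Gaifman and Dimitracopoulos [9] showed that, provably in $I\Delta_0+\exp$, every $\Sigma_1$-formula is equivalent to a Diophantine formula. By introducing variables for subterms, we obtain an equation system $E$ with
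$$I\Delta_0+\exp\ \vdash\ \mathrm{Pr}_S(\bar r,\vec n)\leftrightarrow\exists\vec y\,E(\vec n,\vec y).$$
Hence $T\vdash\forall\vec n\,\exists\vec y\,E$. By Lemmas 4.6 and 4.7, in every model of $\mathit{adef}$ the assumptions $\vec n,\vec y\in A$ and $E(\vec n,\vec y)$ imply $S(\vec n)$.

Membership of $x$ in $A$ is expressed by $Zx$ together with all the formulas
$$J_\psi(x)=\forall\vec z\,\Bigl(\psi(0,\vec z)\wedge\forall u\,\bigl(Zu\wedge\psi(u,\vec z)\to\psi(su,\vec z)\bigr)\to\psi(x,\vec z)\Bigr).$$
By compactness, finitely many of them suffice for the implication. Let $J(x)$ be their conjunction with $Zx$. The three sequents in (f) are then valid. This proves (e)⇒(f).

### 4.5 Step 5: Construction of the Schema

Assume (f), with $E=E_1\wedge\dots\wedge E_h$ and $\vec y=y_1,\dots,y_l$. We use three proof symbols $\rho_0,\rho_E,\rho_J$. For each condition it suffices to name calls and $C$-axioms from which the required sequent follows logically, with the parameters read as constants. Completeness of $\mathbf{LK}$ and cuts then supply the derivation.

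Put $\mathit{Seq}(\rho_J)=(\mathit{adef}\vdash J(x))$. For $x=0$ it follows from the first sequent of (f). For $x>0$ it follows from the second sequent, the call $\rho_J(px)$ and the $C$-axiom $\vdash x=spx$. By calling $\rho_J$, the other symbols may use $J(t)$ and $Zt$ for any numeric term $t$.

The symbol $\rho_E$ searches for a solution of $E$. Its parameters are $\vec n,m,\vec y,q,u,v,t,w$, and its sequent is $\mathit{adef},\Gamma\vdash\Delta,W$, where
$$W\ =\ (u\cdot v+t=w)\ \wedge\ \bigwedge_{i=1}^h(q<\bar i\to E_i)\ \wedge\ m=m\ \wedge\ \vec y=\vec y.$$
The trivial equations only ensure that all parameters occur.

A *test* is a call of $\rho_E$ with $q=u=v=t=w=0$. At a test, $W$ implies $E$. By the third sequent of (f), $S$ therefore follows from any test at $\vec n$, together with calls of $\rho_J$. The main symbol $\rho_0$ derives $S$ in this way from the test with $m=0$ and $\vec y=\vec0$.

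The definition of $\rho_E$ has the following cases. Parameters that are not mentioned stay unchanged.

| Case | Condition | Recursive call |
|---|---|---|
| 1 | $t>0,\ w>0$ | $t:=pt,\ w:=pw$ |
| 2 | $t=0,\ v>0$ | $v:=pv,\ t:=u$ |
| 3 | $t=v=w=0,\ q=\bar i$, for $i<h$ | $q:=sq$, and $(u,v,t,w):=$ the four arguments of $E_{i+1}$ |
| 4 | $t=v=w=0,\ q\ge\bar h$ | none |
| 5 | otherwise | the test at the next pair $(m,\vec y)$ |

The *next pair* is defined by a further case distinction. If some $y_i<m$, take the least such $i$, put $y_i:=sy_i$, and reset $y_1,\dots,y_{i-1}$ to $0$. Otherwise put $m:=sm$ and $\vec y:=\vec0$. All these conditions and updates are permitted by Definition 2.1.

In cases 1–3, the called instance of $W$ implies the present one by $\mathit{adef}$ and the $C$-axioms. In case 4, $W$ follows from these axioms alone. In case 5, the test yields $S$, and $W$ is added by weakening.

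We check termination from an arbitrary point of $\rho_E$. Cases 1 and 2 decrease $(v,t)$ lexicographically and preserve the truth value of $u\cdot v+t=w$. Case 3 increases $q$ and applies only while $q<h$. So case 4 or case 5 is reached. In case 5 the present equation is false. Hence a run that starts at a test whose $\vec y$ solves $E$ ends in case 4.

While $m$ is unchanged, passing to the next pair increases the tuple $(\min(y_l,m),\dots,\min(y_1,m))$ lexicographically. So, unless the run ends, $m$ is eventually increased. From then on, every $\vec y\in[0,m]^l$ is tested for each value of $m$. Since $E(\vec n,\vec y)$ has a solution, the run ends.

This argument takes place in $\mathsf{PA}+\forall\vec n\,\exists\vec y\,E$, and so in $T$. Since $T$ is true, every run really is finite. Order the tuples of $\rho_E$ by the number of remaining recursive calls, and those of $\rho_J$ by $<$. Every other call goes to a symbol from which the caller cannot be reached. So the system is canonic, and we have a $T$-schema of $S$. This completes the proof of Theorem 4.1. ∎

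### 4.6 Consequences

The case $T=\mathsf{TA}$ concerns all proof schemata.

**Corollary 4.8 (completeness).** *A sequent over $\mathit{adef}$ has a proof schema if and only if it is valid in all Henkin models of true arithmetic. This holds if and only if its instances have proofs of bounded rank.*

Condition (d) also covers stronger principles than ordinary induction. A *true principle* is an arithmetical sentence $\sigma(X)$, with an extra predicate $X$, that holds in $\mathbb N$ for every $X$. An example is transfinite induction along an arithmetical well-order. An *instance* is obtained by relativizing $\sigma$ to $N$, replacing $X$ by a formula of $L\cup\{N\}$ and taking the universal closure.

**Corollary 4.9.** *Let $S(\vec n)$ be a sequent over $\mathit{adef}$. Suppose that $S$ has a cyclic proof from $N\vec n$ and instances of true principles, with $N$ as the only inductive predicate. Then $S$ has a proof schema.*

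*Proof.* In a conservative Henkin $\mathsf{TA}$-model, every relation substituted for $X$ is definable in $\mathfrak N$. The corresponding arithmetical instance of $\sigma$, universally closed, belongs to $\mathsf{TA}$. So all the instances used are true in the model. Proposition 3.3 gives (d), and hence (g). ∎

We now admit arbitrary inductive definitions. Let $\mathit{prod}$ be the list of productions of $\Phi$, read as universal Horn sentences. A superscript $Z$ means that $N$ is replaced by $Z$ and the other inductive predicates are regarded as ordinary symbols of $L$.

**Theorem 4.10 (translation).** *Let $\Phi$ be any inductive definition set, and suppose that*
$$N\vec n,\ P_1\vec t_1,\dots,P_l\vec t_l,\ \Gamma\vdash\Delta$$
*has a cyclic proof, where the $P_i$ are inductive and inductive predicates occur only positively in $\bigwedge\Gamma\to\bigvee\Delta$. Then*
$$\mathit{adef},\ \mathit{sdef},\ \mathit{prod}^Z,\ \hat P_1(m,\vec t_1),\dots,\hat P_l(m,\vec t_l),\ \Gamma^Z\vdash\Delta^Z$$
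*has a $\mathsf{PA}$-schema with parameters $\vec n$ and, if $l>0$, $m$. Such a schema can be computed.*

*Proof.* We verify (c). Take a Henkin model and parameter values in $\mathfrak N$ that satisfy the antecedent of the second sequent. We have $N^*\subseteq Z$. Induction on stages, using $\mathit{prod}^Z$, gives $P^*\subseteq P^M$ for every other inductive predicate $P$.

The atoms $N\vec n$ and $P_i\vec t_i$ are true under the stage interpretation. By Proposition 3.3, so is $\bigwedge\Gamma\to\bigvee\Delta$. By positivity, this formula stays true when $N^*$ is enlarged to $Z$ and each $P^*$ to $P^M$. So (c) holds, and with it (f) and (g).

For $T=\mathsf{PA}$, the data in (f) and proofs of their properties can be found by exhaustive search. Step 5 is effective. ∎

**Example 4.11.** The theorem covers the 2-Hydra proof of [3], where $N$ guards the universal hypotheses and is therefore positive in the sequent. It also covers two cases excluded in [18]. One is transitive closure, whose productions introduce a fresh variable. The other is the usual cyclic proof of $Nx,Ny\vdash\exists z\,(Nz\wedge\mathit{Ack}(x,y,z))$ for the Ackermann function, which recurses on an eigenvariable.

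The polarity condition cannot simply be dropped. The sequent
$$Nn,\ \forall x\,(Nx\to Nfx),\ Q0,\ \forall x\,(Qx\to Qsx)\vdash Q(fn)$$
has a cyclic proof, but the instances of its translation are not even valid. To refute them, take a nonstandard model of arithmetic, let $Z$ be everything and $Q$ the standard numbers, and let $f$ have a constant nonstandard value.

## 5 The Ramsey and Pigeonhole Examples

The first example shows that the bound on rank is a real restriction. The second shows that multiplication cannot be omitted in the passage from bounded rank to schemata.

### 5.1 The Ramsey Statement

Think of $D$ as a set of vertices, of $\ell(u)$ as the level of $u$, and of $c(u,v)$ as the colour of an edge.

**Definition 5.1.** The sequent $\mathit{Ram}(n)$ has the antecedent
$$\mathit{adef},\qquad\forall x\,\bigl(Zx\to\exists u\,(Du\wedge\ell(u)=x)\bigr),\qquad\forall u\forall v\,\bigl(Z\,c(u,v)\wedge c(u,v)<n\bigr)$$
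and the succedent
$$\exists u,v,w\,\bigl(Du\wedge Dv\wedge Dw\wedge\ell(u)<\ell(v)<\ell(w)\wedge c(u,v)=c(v,w)=c(u,w)\bigr).$$
The sequent $\mathit{Ram}^{\mathrm{sk}}(n)$ is obtained by replacing the displayed $\exists u$ in the antecedent by a Skolem term $g(x)$.

Ramsey colourings as obstacles to reasoning with few variables go back to Monk [20]. The effect of Skolem symbols on induction is studied in [12].

**Theorem 5.2.**

1. *$\mathit{Ram}^{\mathrm{sk}}$ has a $\mathsf{PA}$-schema, and it has a cyclic proof from $Nn$. Every instance of $\mathit{Ram}$ is provable in $\mathbf{LK}$.*
2. *$\mathit{Ram}$ has no proof schema, and its instances have no proofs of bounded rank. It has no cyclic proof from $Nn$ and $\mathsf{TA}$, whatever auxiliary inductive predicates are defined.*

*Proof.* (1) Take a Henkin model that satisfies the antecedent of $\mathit{Ram}^{\mathrm{sk}}(\nu)$, where $\nu\in\mathfrak N$. Then $c(g(i),g(j))$ is a definable colouring of the pairs $i<j$ in $\mathfrak N$ with $\nu$ colours. The finite Ramsey theorem, which $\mathsf{ACA}_0$ proves, gives a monochromatic triangle. So Theorem 4.1 applies. Skolemization does not affect first-order validity, so the instances of $\mathit{Ram}$ are provable too.

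(2) Let $\mathfrak N\models\mathsf{TA}$ be countable and let $\nu\in\mathfrak N$ be nonstandard. We build a countable complete graph $D$, with levels in $\mathfrak N$ and edge colours below $\nu$, that has no monochromatic triangle and has the following *extension property*:

> Let $F\subseteq D$ be finite, let $b\in\mathfrak N$, and let $f:F\to[0,\nu)$ be such that no distinct $u,v\in F$ satisfy $f(u)=f(v)=c(u,v)$. Then some $d\notin F$ has $\ell(d)=b$ and $c(d,u)=f(u)$ for all $u\in F$.

Meet these countably many requirements one at a time, adding one vertex for each. Give the edges from the new vertex to the earlier vertices outside $F$ distinct colours that are not in the range of $f$. This is possible because $[0,\nu)$ is infinite, and it creates no monochromatic triangle.

Let $M$ be the disjoint union of $\mathfrak N$ and $D$, with $Z=\mathfrak N$ carrying its arithmetic. All function values not yet specified are $0$, and all atoms not yet specified are false. Then $\mathit{Ram}(\nu)$ fails in $M$.

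The *diagram* $\kappa(\vec a)\in\mathfrak N$ of a tuple records which entries are numbers, the values of those entries, and the equalities, levels and colours of the other entries. A *possible diagram* is a code for such data with colours below $\nu$ and no monochromatic triangle. By the extension property, every possible diagram that extends $\kappa(\vec a)$ by one entry has the form $\kappa(\vec a,b)$.

Consider the relations $\kappa^{-1}(X)$ with $X$ definable in $\mathfrak N$. They include those given by unnested atoms, and they are closed under Boolean operations and rearrangement of variables. By the preceding paragraph they are also closed under projection. So every formula defines such a relation. Fixing parameters in it leaves a subset of $\mathfrak N$ that is definable in $\mathfrak N$. Hence $(M,\mathfrak N)$ is a conservative Henkin $\mathsf{TA}$-model, and Corollary 4.8 gives the first two claims.

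Now let $\Phi$ be arbitrary, and interpret any further ordinary symbols trivially. After unnesting, the formulas $B_P$ become positive existential rules on diagrams, with elementary side conditions. Let $\hat P(j,\vec a)$ hold if $j\in\mathfrak N$ and these rules derive $\kappa(\vec a)$ for $P$ by a tree, coded in $\mathfrak N$, with at most $j$ levels. Then $\mathit{sdef}$ holds. Each $\hat P$ again has the form $\kappa^{-1}(X)$, so the expansion is still a Henkin $\mathsf{TA}$-model. Proposition 3.3 excludes a cyclic proof. ∎

Thus Skolemization, which is assumed for the extraction of Herbrand systems, can turn a sequent without any schema into one that has a schema.

### 5.2 The Pigeonhole Statement

A structure is *NIP* if every uniformly definable family of relations in it has finite VC-dimension. By the Sauer–Shelah lemma, such a family has only polynomially many traces on a finite set, as a function of the size of that set. Presburger arithmetic is NIP. See [23] for these facts.

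Let $Q$ be a new binary predicate, and let $\mathit{PHP}_\Gamma(n)$ be the sequent
$$\Gamma,\ \forall x\le n\,\exists y<n\,Q(x,y)\ \vdash\ \exists x'\le n\,\exists x<x'\,\exists y<n\,\bigl(Q(x,y)\wedge Q(x',y)\bigr).$$
Suppose that $\Gamma$ contains $\forall x\,\neg(x<0)$ and $\forall x\forall y\,(x<sy\leftrightarrow x\le y)$. Then the instances have proofs of bounded rank: expand the bounded quantifiers and argue propositionally.

**Theorem 5.3.** *Let $\mathfrak A$ be an NIP expansion of $(\mathbb N,0,s,p,<)$, and let $\Gamma$ be a finite set of sentences true in $\mathfrak A$. Then $\mathit{PHP}_\Gamma$ has no proof schema, whatever cuts are used.*

*Proof.* Ajtai [2] proved that the propositional pigeonhole tautologies have no Frege proofs of bounded depth and polynomial size. From a schema we construct such proofs, by a variant of the Paris–Wilkie translation [22] for unbounded quantifiers.

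Fix $n$. For a subformula $\theta(\vec x)$ of the schema and $\vec a\in\mathbb N$, define a propositional formula $\langle\theta(\vec a)\rangle$ as follows. An atom $Q(t,u)$ becomes the variable $q_{ij}$ if its arguments have values $i\le n$ and $j<n$, and it becomes $\bot$ otherwise. Other atoms become their truth values in $\mathfrak A$. Connectives are kept. The formula $\exists y\,\theta(\vec a,y)$ becomes the disjunction of the *set* $\{\langle\theta(\vec a,b)\rangle:b\in\mathbb N\}$, and dually for $\forall$.

We claim that the relation $\langle\theta(\vec a)\rangle=\langle\theta(\vec a')\rangle$ is definable in $\mathfrak A$, uniformly in $n$, and that its number of classes is polynomial in $n$. This is clear for atoms and is preserved by connectives. For a quantifier, let $\sim$ be the relation for $\theta(\vec x,y)$, and let $F$ be a set of representatives of its classes. The translation at $\vec a$ is determined by
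$$\{e\in F:\exists y\ (\vec a,y)\sim e\}.$$
These sets are the traces on $F$ of a uniformly definable family, so there are polynomially many of them. Two translations are equal exactly when the same $\sim$-classes occur in both, and this is definable. The claim follows.

So all translations have bounded depth and polynomial size, and the sequents of the schema have polynomially many translations in total. Consider only assignments that satisfy the condition of the derivation in question. An axiom then translates into a tautology of bounded size. The translation of a conclusion has a short derivation of bounded depth from translations of the premises, where for a strong quantifier rule we use all values of the eigenvariable. A call has the same translation as the called sequent.

Since the schema terminates, the translated end-sequent is derivable by these steps. Deriving each translated sequent only once gives a proof of polynomial size and bounded depth. The sentences of $\Gamma$ translate into true formulas without variables, and the other formulas simplify to the pigeonhole tautology. This contradicts Ajtai's theorem. ∎

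## 6 Conclusion

Over $\mathit{adef}$, cyclic proofs on $N$ and provably terminating proof schemata establish the same sequents without inductive predicates. What the two formalisms share is a uniform bound on the rank of the instance proofs. The difference between their semantics reduces to the choice of the arithmetical theory that proves termination. With stage axioms added, the translation into schemata extends to all inductive definitions, for end-sequents that satisfy the polarity condition of Theorem 4.10.

Three matters are not settled here. First, the schemata we construct contain quantified cuts, so the extraction of Herbrand systems in [18] does not apply to them directly. The normal form suggests studying schematic cut-elimination for the single induction on $J$. Second, our translation is computable, but it proceeds by search and gives no bound on size; a syntactic version of Steps 1–3 might give one. Third, Theorem 5.3 limits the theories over which bounded rank yields a schema, but it does not determine the weakest extension over which all cyclic proofs on $N$ can be translated.
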